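# Strategy-proof uniform price auctions with quantity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what a single price can achieve in dominant strategies when bidders have flat demands up to quantity constraints. We consider all deterministic mechanisms in which participation is voluntary, nobody is assigned more than it demands, and the price is positive only if the supply is sold out. Any form of rationing is allowed. If the constraints are private and can be arbitrarily small, the price is zero at every profile, however many bidders there are. For arbitrary sets of possible constraints and unrestricted positive values, we find the exact fraction of the efficient surplus that can be guaranteed. This fraction exceeds one half when the constraints are known. It is attained by an ascending auction that stops as soon as some bidder may be needed to absorb the supply, and then rations the remaining bidders.

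Keywords: uniform price, strategy-proofness, ascending auction, demand reduction, rationing

JEL Classification: D44; D47; D82

## 1 Introduction

We ask whether an auction can charge every winner the same unit price and still give bidders dominant strategies, when each bidder wants many units up to a quantity constraint. Government securities and wholesale electricity are commonly traded at a single price, and in the standard format large bidders gain by withholding part of their demand or supply. The Vickrey auction removes this incentive but charges different unit prices. A designer therefore needs to know how much of the difficulty is due to the standard format and how much is due to the single price itself.

Our starting point is Yoon (2024). That paper constructs a Nash equilibrium of the uniform price auction for asymmetric quantity-constrained bidders under complete information. It also proposes an ascending auction that is stated to reach the same outcome in dominant strategies when values are private. We show in Section 2 that the latter statement is incorrect, and that no other auction implements this outcome in dominant strategies. The rest of the paper determines what can be implemented.

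We consider every deterministic strategy-proof mechanism with a single nonnegative price such that no bidder pays more than its value, no bidder is assigned more than it demands, and the price is positive only if all $m$ units are sold. Values can be any positive numbers. The seller knows a set that contains bidder $i$'s quantity constraint, with infimum $l_i$ and supremum $c_i$. The mechanism may ration in any manner, and winners may influence the price. There are two main results.

The first gives the best efficiency guarantee in every such environment. Call a group of bidders *thin* if, after removing one of its members, the $l_i$'s of the rest add up to less than $m$. Let $Q$ be the largest sum of the $c_i$'s over a thin group, or $m$ if that is larger. Then the largest fraction of the efficient surplus that can be guaranteed is exactly $m/Q$ (Propositions 1 and 2). An optimal mechanism raises a price clock until the active bidders form a thin group, and divides the supply among them at that price. If the constraints are known and none exceeds $\kappa m$, the guarantee is above $1/(1+\kappa)$.

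The second result concerns private constraints that can be arbitrarily small. In that case every mechanism in our class has price zero at every profile (Proposition 3). This holds for any number of bidders and any amount of excess demand. It needs no assumption of efficiency, symmetry or continuity, and it persists when decreasing marginal values are admitted alongside flat demands. A zero price is also unavoidable with known constraints if the supply must always be sold and every bidder is needed to absorb it (Proposition 4).

Wilson (1979), Engelbrecht-Wiggans and Kahn (1998) and Ausubel *et al.* (2014) establish low prices and inefficiency in equilibria of the standard uniform price auction. Kremer and Nyborg (2004) show that changing the rationing rule can remove low price equilibria. Caragiannis *et al.* (2026) design uniform price mechanisms whose complete information Nash equilibria are nearly efficient. These papers analyze particular formats, whereas our bounds apply across formats under a stronger incentive requirement.

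The closest work on that requirement is Brânzei *et al.* (2016). For buyers with known budgets, they show that a truthful single-price mechanism must waste units, and they give a mechanism whose welfare loss is bounded by the largest market share. Goldberg and Hartline (2003) prove an impossibility for revenue with unit demands and unlimited supply. Both papers require each buyer to receive a most preferred quantity at the price, which excludes rationing of buyers whose values exceed it. We do not impose this, and our optimal auction relies on such rationing. Proposition 3 is also related to Barberà and Jackson (1995), who show that strategy-proof exchange takes place in prespecified proportions. With more than two agents they assume anonymity and non-bossiness, which we do not need.

The parts of our auction are familiar. Its incentives are those of a clock auction (Milgrom and Segal, 2020), and it gives up some surplus so that a loser sets the price, as in McAfee (1992). With known constraints, it stops when clinching would begin in the auction of Ausubel (2004). It rations by a weighted form of the uniform rule studied by Sprumont (1991). Our contribution here is the proof that this combination cannot be improved upon.

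Section 2 illustrates the problem with two bidders. Section 3 presents the auction, its optimality, the zero price results and some extensions. Section 4 concludes. The lemmas are proved in the Appendix.

## 2 The two-bidder case

Suppose $m$ units of a divisible good are offered to two bidders. Bidder $i$ has a private marginal value $v_i>0$ up to a known constraint $q_i\le m$, and $q_1+q_2>m$. There are three cases, up to relabeling.

**[1] $q_1=q_2=m$.** The English auction for the whole supply is efficient, has dominant strategies and uses one price.

**[2] $q_1<m$ and $q_2<m$.** In the ascending auction of Yoon (2024, Section 3.2), the first exit ends the bidding. The bidder who stays receives its full demand, the other receives the rest, and the price is zero. The proposed strategy is for bidder $i$ to leave when the clock reaches $(q_1+q_2-m)v_i/q_i$. But the clock reading is never paid, so waiting costs nothing.

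For instance, let $m=3$, $q_1=q_2=2$ and $(v_1,v_2)=(1,0.5)$. The proposed exit points are $0.5$ and $0.25$, so bidder 2 obtains one unit for free. By waiting until bidder 1 leaves, it obtains two units for free. The proposed strategies are thus not mutual best responses. No change of rules can make this outcome a dominant strategy outcome, since bidder 2 would gain by acting as if its value were $2$.

Proposition 4 below shows that any strategy-proof uniform price mechanism that always sells the supply has price zero in this case. Neither bidder's quantity can then depend on its own value. Since the quantities add up to $m$, the allocation ignores both values.

**[3] $q_1=m$ and $q_2<m$.** Now a winner can move the price. Let $m=1$ and $q_2=1/2$, and consider the following rule.

| Reported values | Quantities | Price |
|---|---|---|
| $v_1\le 1$ | $(1/2,\,1/2)$ | $0$ |
| $v_1>1,\ v_2\ge 1/3$ | $(3/4,\,1/4)$ | $1/3$ |
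| $v_1>1,\ v_2<1/3$ | $(1,\,0)$ | $1/2$ |

In effect, bidder 1 gets half a unit for free and is offered an additional block at $1$ per unit. Bidder 2 faces a take-it-or-leave-it offer. Truthful reporting is therefore dominant.

The last case shows that a general bound cannot treat winners as price takers. Nevertheless, Proposition 2 implies that in cases [2] and [3] no mechanism in our class guarantees more than the fraction $m/(q_1+q_2)$ of the efficient surplus. Giving the good away in proportion to the constraints already achieves this.

## 3 The main characterization

A seller has $m>0$ units of a divisible good, and the set of bidders is $N=\{1,\ldots,n\}$. Bidder $i$ privately knows its type $\theta_i=(v_i,q_i)\in(0,\infty)\times K_i$, where $K_i$ is a nonempty subset of $(0,m]$. Its payoff from $x_i$ units at the unit price $p$ is
$$v_i\min\{x_i,q_i\}-px_i .$$
Let $l_i=\inf K_i$ and $c_i=\sup K_i$. The constraints are *known* if every $K_i$ is a singleton, as in Yoon (2024). They are *fully private* if $K_i=(0,c_i]$ for every $i$. For a vector $y$ and a set $S\subseteq N$, we write $y(S)=\sum_{j\in S}y_j$.

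A *uniform price mechanism* assigns to each profile $\theta=(v,q)$ an allocation $x(\theta)$ and a price $p(\theta)\ge0$ such that
$$0\le x_i\le q_i,\qquad x(N)\le m,\qquad (v_i-p)x_i\ge0\quad\text{for all } i .$$
Bidder $i$ is a *winner* if $x_i>0$. The mechanism is *strategy-proof* if no bidder ever gains by reporting another of its possible types. It *clears the market* if $x(N)=m$ whenever $p>0$. By the revelation principle, our bounds also apply to pure dominant strategy and ex post equilibria of deterministic sealed-bid or dynamic auctions whose outcomes satisfy these conditions.

Let $W(\theta)$ be the efficient surplus, that is, the maximum of $\sum_i v_iy_i$ subject to $0\le y_i\le q_i$ and $y(N)\le m$. A mechanism *guarantees* $\rho$ if $\sum_i v_ix_i(\theta)\ge\rho W(\theta)$ for all $\theta$.

Bidder $i$ is *pivotal* in $S$ if $i\in S$ and $l(S\setminus\{i\})<m$. A set is *thin* if some bidder is pivotal in it. In particular, every singleton is thin. Define
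$$Q=\max\Big\{m,\ \max_{S\text{ thin}}c(S)\Big\}.$$

### 3.1 An ascending auction

The clock starts at zero with all bidders active. Bidders observe the clock and the exits, and an exit is final. Let $S$ denote the set of active bidders.

**Step 1.** While $S$ is not thin, the clock rises. It stops as soon as $S$ is thin, and its reading is the price. Bidders who wish to leave at the same reading are released one at a time, in order of index. Those not yet released when $S$ becomes thin remain active.

**Step 2.** The active bidders simultaneously report their constraints $q_j\in K_j$. Bidder $j\in S$ receives
$$x_j=\min\{q_j,\lambda c_j\},$$
where $\lambda$ is the largest number in $[0,1]$ for which these quantities add up to at most $m$. The other bidders receive nothing.

With known constraints, Step 2 is pro rata rationing. A bidder is *truthful* if it leaves when the clock reaches its value and reports its true constraint.

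**Proposition 1.** *Truthful bidding is a dominant strategy in the ascending auction. The resulting uniform price mechanism clears the market and guarantees $m/Q$. For every nonempty set $T$ that is not thin, its price is at least $\min_{j\in T}v_j$.*

*Proof.* Fix the strategies of the bidders other than $i$. Let $\pi$ and $S$ be the price and the final active set if $i$ never leaves. (If the clock would never stop, $i$ receives nothing whatever it does.) Under any strategy, $i$ either receives nothing or enters Step 2 with this price and this set.

Let $\lambda^*$ be the largest $\lambda\in[0,1]$ such that
$$\lambda c_i+\sum_{j\in S\setminus\{i\}}\min\{q_j,\lambda c_j\}\le m,$$
and put $z=\lambda^*c_i$. A report $q_i'\le z$ leads to $\lambda\ge\lambda^*$, and a report $q_i'>z$ leads to $\lambda=\lambda^*$. In both cases $i$ receives $\min\{q_i',z\}$. If $v_i>\pi$, the truthful quantity $\min\{q_i,z\}$ maximizes its payoff over $[0,z]$. If $v_i\le\pi$, no strategy yields a positive payoff and truthful bidding yields zero. Hence truthful bidding is dominant.

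Now let everyone be truthful. If nobody leaves, then $S=N$ and $p=0$. Otherwise the last bidder to leave was not pivotal just before its exit. Then $q(S)\ge l(S)\ge m$, and Step 2 sells all $m$ units. So the market clears.

Either $S=N$, or $S$ consists of bidders with the highest values and $q(S)\ge m$. In both cases $W(\theta)\le\sum_{j\in S}v_jq_j$. Since $S$ is thin, $c(S)\le Q$, and so $\lambda\ge m/Q$. Thus $x_j\ge(m/Q)q_j$ for all $j\in S$, which gives the guarantee.

Finally, if $T$ is nonempty and not thin, no set containing $T$ is thin. The clock therefore cannot stop before a member of $T$ leaves. *Q.E.D.*

Suppose the constraints are known and at most $\kappa m$, where $\kappa\le1$. A thin set has total demand below $m+\kappa m$, so the guarantee exceeds $1/(1+\kappa)\ge1/2$.

**Example 1.** Take the data of Example 2 in Yoon (2024): $m=3$, known constraints $(2,2,1)$ and values $(1,0.5,0.1)$. Nobody is pivotal at the start. Bidder 3 leaves at $0.1$ and the clock stops. Bidders 1 and 2 each buy $1.5$ units at $0.1$. Here $Q=4$, so the auction obtains at least $3/4$ of the efficient surplus for all values.

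**Example 2.** Let $m=100$ and $n=1000$. The table shows how the auction depends on what the seller knows.

| $K_i$ | Price | $Q$ | Guarantee |
|---|---|---|---|
| $\{7\}$ | 16th highest value | $105$ | $20/21$ |
| $[5,7]$ | 21st highest value | $140$ | $5/7$ |
| $(0,7]$ | $0$ | $7000$ | $1/70$ |

### 3.2 Optimality

We first record some consequences of incentive compatibility, in the manner of Myerson (1981). They apply to a bidder's quantity $y$ and payment $t$ as functions of its value, with all other reports fixed.

**Lemma 1.** *Let $y$ and $t$ be functions on $(0,\infty)$ such that $0\le y(s)\le m$, $0\le t(s)\le sy(s)$ and $sy(s)-t(s)\ge sy(s')-t(s')$ for all $s,s'$. Then:*

*(a) $y$ and $t$ are nondecreasing, and $t/y$ is nondecreasing where $y>0$;*

*(b) $t(s)/s\to0$ as $s\to0$;*

*(c) $t\equiv0$ if and only if $y$ is constant;*

*(d) for $0<a<b$, we have $\int_0^b t(s)s^{-2}ds\le m$ and*
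$$y(b)-y(a)=\frac{t(b)}b-\frac{t(a)}a+\int_a^b\frac{t(s)}{s^2}\,ds .$$

*Proof.* See Appendix. *Q.E.D.*

Every strategy-proof uniform price mechanism has the following property.

**(L)** If a winner lowers its value to a number that still exceeds the current price, it remains a winner and the price does not rise.

Indeed, the lower type could earn a positive payoff by making the old report, so it must win. The claim about the price is then Lemma 1(a).

Next, if a mechanism guarantees $\rho$, then with all other reports fixed,
$$\liminf_{v_j\to\infty}x_j(v,q)\ge\rho q_j. \tag{1}$$
This is because $W\ge v_jq_j$, while the surplus of the other bidders stays bounded.

The next lemma shows that one indispensable bidder is enough to make the price negligible relative to the values, when all values are small. It does not assume market clearing.

**Lemma 2.** *Let a strategy-proof uniform price mechanism guarantee some $\rho>0$, and fix $q$. Suppose there are a bidder $i$ and a number $r>0$ such that $x_i(v,q)\ge r$ whenever $p(v,q)>0$. Then $p(\tau v,q)/\tau\to0$ as $\tau\to0$, for every $v$.*

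*Proof.* See Appendix. *Q.E.D.*

We now show that the surplus guarantee in Proposition 1 cannot be raised, and that its price guarantee cannot be extended to any other set of bidders.

**Proposition 2.** *Consider any strategy-proof uniform price mechanism that clears the market.*

*(i) If it guarantees $\rho$, then $\rho\le m/Q$.*

*(ii) For every thin set $S$ and every $\gamma>0$, there is a profile at which $p<\gamma\min_{j\in S}v_j$.*

*Proof.* We will take limits of mechanisms in the topology of pointwise convergence. At each profile the outcomes concerned lie in a compact set, so cluster points exist by Tychonoff's theorem. The defining conditions of a uniform price mechanism, strategy-proofness and a guarantee are weak inequalities between continuous functions of the outcomes at one or two profiles. They therefore pass to cluster points.

(i) We may assume $\rho>0$. Let $S$ be thin, with $i$ pivotal in $S$. Take any $b_j\in K_j$ for $j\in S$. Choose $a_j\in K_j$ with $a_j\le b_j$ such that
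$$r=m-a(S\setminus\{i\})>0.$$
We show that $\rho\,b(S)\le m$. Taking the supremum over $b$ and $S$, and noting that $\rho\le1$, then gives $\rho\le m/Q$.

Consider the smaller environment with bidder set $S$, in which $j$ has type set $(0,\infty)\times\{a_j,b_j\}$. Let $\mathcal M$ be the set of its strategy-proof uniform price mechanisms that guarantee $\rho$ and satisfy $p\le\max_{j\in S}v_j$. These need not clear the market. The set $\mathcal M$ is compact. If it contains $(x,p)$, then for each $\tau>0$ it also contains the rescaled mechanism
$$(v,q)\mapsto\big(x(\tau v,q),\ p(\tau v,q)/\tau\big). \tag{2}$$

**Step 1.** *Some member of $\mathcal M$ satisfies the hypothesis of Lemma 2 at $q=a$.*

In the original mechanism, fix the constraints of the bidders outside $S$ and give each of them the value $\epsilon\in(0,1]$. This induces a strategy-proof uniform price mechanism on $S$. Its surplus is at least $\rho$ times the efficient surplus of $S$, less $\epsilon m$. Its price is at most $\max\{\epsilon,\max_{j\in S}v_j\}$, because someone wins whenever the price is positive.

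If $q=a$ and $p>\epsilon$, the outsiders receive nothing. Market clearing then gives $x(S)=m$, and so $x_i\ge r$. Any cluster point as $\epsilon\to0$ thus belongs to $\mathcal M$ and satisfies
$$p(v,a)>0\ \Longrightarrow\ x_i(v,a)\ge r. \tag{3}$$

**Step 2.** *If some member of $\mathcal M$ satisfies the hypothesis of Lemma 2 at $q$, then some member of $\mathcal M$ satisfies*
$$p(v,q)=0\quad\text{and}\quad x_j(v,q)\ge\rho q_j\qquad\text{for all $v$ and all } j\in S. \tag{4}$$

Take a cluster point of the mechanisms (2) as $\tau\to0$. It belongs to $\mathcal M$, and by Lemma 2 its price at $q$ is zero for all $v$. By Lemma 1(c), $x_j(v,q)$ does not depend on $v_j$. Now (1) gives $x_j(v,q)\ge\rho q_j$.

**Step 3.** *Suppose a member of $\mathcal M$ satisfies (4) at $q$, where $q_j=a_j$. Then it satisfies the hypothesis of Lemma 2 at $q'=(b_j,q_{-j})$.*

At $q'$, bidder $j$ can report the constraint $a_j$ and obtain at least $\rho a_j$ units for free. Its truthful payoff is at most $v_jx_j(v,q')$. Hence $x_j(v,q')\ge\rho a_j>0$ for all $v$.

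Begin with Steps 1 and 2 at $q=a$. Then apply Steps 3 and 2 once for each member of $S$. We arrive at a member of $\mathcal M$ that satisfies (4) at $q=b$. Feasibility gives $\rho\,b(S)\le m$.

(ii) Suppose $p\ge\gamma\min_{j\in S}v_j$ at all profiles. The construction in Step 1 needs no surplus guarantee to produce a strategy-proof uniform price mechanism on $S$ that satisfies (3), and this mechanism inherits the price bound. At $q=a$, let $i$ have value $s\le1$ and let the other members of $S$ have value $1$. Then $i$ pays at least $\gamma rs$, contrary to Lemma 1(b). *Q.E.D.*

### 3.3 When the price must be zero

With fully private constraints, $N$ is thin and our auction stops at price zero. Proposition 2 concerns worst cases, so it leaves open whether another mechanism could raise revenue at some profiles. We now show that none can.

The key observation is that the price does not fall when a winner raises its value and cuts its demand to the quantity it receives. If the cut is slightly deeper, the price falls only slightly. The first change is a monotonic transformation in the sense of Maskin (1999). It may alter the other bidders' quantities arbitrarily, but their price is tied to this winner's payment.

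**Lemma 3.** *In a strategy-proof uniform price mechanism, suppose bidder $j$ has value $v_j$ and receives $y>0$ units at the price $p$. Let $w>v_j$, $e\ge0$ and $y-e\in K_j$. If its type is replaced by $(w,y-e)$, the new price $p'$ satisfies*
$$p'\ge p-\frac{v_j\,w\,e}{(w-v_j)\,y}.$$

*Proof.* See Appendix. *Q.E.D.*

**Proposition 3.** *If the quantity constraints are fully private, every strategy-proof uniform price mechanism that clears the market has price zero at every profile.*

*Proof.* Suppose the price is $p_0>0$ at some profile $(v^0,q^0)$. Fix any $\gamma>0$ and let $V=\max_i v_i^0+2\gamma$. Choose $\eta>0$ so small that
$$2\eta<\frac mn\qquad\text{and}\qquad 2^n\Delta<p_0,\quad\text{where }\ \Delta=\frac{2^{n+1}nV^2\eta}{\gamma m}.$$
We modify the profile in $2^n$ rounds. Each round starts at a positive price and has two steps. The symbols $v_j$, $q_j$ and $x_j$ always refer to the current profile.

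**Step 1.** As long as some winner $j$ has $q_j-x_j>\eta/n$, replace its type by $(v_j+\gamma2^{-k},\,x_j)$, where this is the $k$th replacement of this kind over all rounds. By Lemma 3 with $e=0$, the price does not fall. Each replacement lowers $q(N)$ by more than $\eta/n$, so the step ends after finitely many replacements.

Let $A$ be the set of winners at that point. The price is positive, so $x(A)=m$. Hence
$$m\le q(A)\le m+\eta. \tag{5}$$

**Step 2.** Choose $j\in A$ with $x_j\ge m/n$, and replace its type by $(v_j+\gamma2^{-n},\,x_j-2\eta)$. By (5), we now have
$$q(A)<m. \tag{6}$$

Over all rounds, the replacements in Step 1 add at most $\gamma$ to any value, and so do those in Step 2. All values therefore stay at most $V$. By Lemma 3 with $e=2\eta$, each use of Step 2 lowers the price by at most
$$\frac{V^2\cdot2\eta}{\gamma2^{-n}\cdot m/n}=\Delta .$$
So the price stays positive, and all $2^n$ rounds can be carried out.

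No constraint ever increases. Once a set satisfies (6), it cannot satisfy (5) in a later round. The rounds thus produce $2^n$ distinct nonempty subsets of $N$, which is impossible. *Q.E.D.*

By Lemma 1(c), it follows that no bidder's quantity depends on its own value.

The proposition fails if we drop the single price, market clearing, or the requirement $x_i\le q_i$. The Vickrey auction raises revenue with different unit prices. A positive posted price, offered to the bidders in a fixed order, may leave units unsold. A second-price auction of the whole supply as one lot may assign the winner more than it demands.

Our last result returns to known constraints. Its proof uses an alternating sum over the corners of a box, a device that Walker (1980) applied to budget balance. We apply it to quantities.

**Lemma 4.** *For $i\in N$, let $y_i$ and $t_i$ be functions on $(0,\infty)^n$ that satisfy the hypotheses of Lemma 1 in $v_i$ for each $v_{-i}$. Suppose $\sum_iy_i$ is constant and, for some $C\ge1$, $t_i\le Ct_j$ for all $i,j$. Then $t_i\equiv0$ for all $i$.*

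*Proof.* See Appendix. *Q.E.D.*

**Proposition 4.** *Suppose the constraints are known, $q(N)>m$, and every bidder is pivotal in $N$. Then every strategy-proof uniform price mechanism that always sells all $m$ units has price zero at every profile. If the mechanism instead chooses lotteries over such outcomes and is strategy-proof in expectation, the price is zero with probability one.*

*Proof.* Every bidder always receives at least $r=\min_i\{m-q(N\setminus\{i\})\}>0$ units. Hence $px_i\le(m/r)\,px_j$ for all $i,j$ in every outcome. Apply Lemma 4 to the expected quantities and payments, with $C=m/r$. All expected payments are zero, and so is the expected price. *Q.E.D.*

### 3.4 Extensions

*Reserve prices and bounded values.* The proof of Proposition 3 keeps the price as close to $p_0$ from below as we wish. It therefore shows that, for any reserve price $R\ge0$, a strategy-proof uniform price mechanism that sells out whenever $p>R$ never has $p>R$ under fully private constraints. The proof also raises each value by at most $2\gamma$, so it applies when each bidder's value is known to lie in an open interval, however short.

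Proposition 2 remains true for values in $(0,\bar v]$. The rescaled mechanism (2) is defined at any given profile once $\tau$ is small. A cluster point as $\tau\to0$ is then a strategy-proof, market-clearing mechanism for all positive values, with the same surplus and price guarantees.

*General marginal values.* Yoon (2024) asks about bidders with general marginal values who submit several bids. For dominant strategies, Proposition 3 extends to this case. Enlarge the fully private domain by adding any valuations that have bounded marginal values up to a constraint $q_j\le c_j$. For such a valuation, let $v_j$ be a positive upper bound on its marginal values. The proof of Lemma 3 uses the old type only through inequality (A4), which still holds. All replacement types are flat, so the proof of Proposition 3 is unchanged and the price is zero on the enlarged domain.

*Partial sales.* Suppose a positive price requires only that $\alpha m$ units be sold, where $0<\alpha\le1$. Redefine $i$ to be pivotal in $S$ if $l(S\setminus\{i\})<\alpha m$, and let $Q_\alpha$ be the resulting value of $Q$. The proof of Proposition 2, with $r=\alpha m-a(S\setminus\{i\})$, bounds every guarantee by $m/Q_\alpha$.

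The ascending auction with the new stopping rule guarantees $\min\{\alpha,m/Q_\alpha\}$. The only new case is $\alpha m\le q(S)<m$. There the bidders with the highest values are served in full, which yields at least $\alpha W$. The auction is therefore optimal whenever $\alpha\ge m/Q_\alpha$.

With known constraints, $Q_\alpha\le(1+\alpha)m$, and $\alpha=(\sqrt5-1)/2$ gives a guarantee above $0.618$ in every environment. With fully private constraints, $Q_\alpha=Q$ for every $\alpha>0$, so this relaxation does not improve the guarantee at all.

## 4 Conclusion

A deterministic auction with one price, dominant strategies and market clearing can screen bidders only if the seller knows something about the quantities they demand. With fully private constraints, its price is zero. In general, the best surplus guarantee is $m/Q$, and it is reached by stopping an ascending clock when the first bidder becomes pivotal.

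These results concern exact dominant strategies and do not bound the performance of Bayesian or approximate equilibria. Two questions remain open. One is the best guarantee when the seller may leave any amount unsold at a positive price. The other is how much can be gained, outside the case of Proposition 4, from lotteries that are strategy-proof only in expectation.

## Appendix

**Proof of Lemma 1.** For $a<b$, the two incentive constraints give
$$a\,[y(b)-y(a)]\le t(b)-t(a)\le b\,[y(b)-y(a)]. \tag{A1}$$
Hence $y$ and $t$ are nondecreasing. If $y(a)>0$, then $a\ge t(a)/y(a)$, and the first inequality gives $t(b)\ge y(b)\,t(a)/y(a)$. This proves (a).

Since $t(a)\le am$, letting $a\to0$ in the second inequality gives
$$t(b)\le b\,[y(b)-y(0+)].$$
This proves (b), and shows that $t\equiv0$ if $y$ is constant. The converse follows from (A1), which proves (c).

For (d), let $U(s)=sy(s)-t(s)=\max_{s'}\{sy(s')-t(s')\}$. This function is convex and Lipschitz, with $U'=y$ almost everywhere. So $(U(s)/s)'=t(s)/s^2$ almost everywhere, and
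$$\int_a^b\frac{t(s)}{s^2}\,ds=\frac{U(b)}b-\frac{U(a)}a .$$
Both claims follow because $U(s)/s=y(s)-t(s)/s$ lies in $[0,m]$. *Q.E.D.*

**Proof of Lemma 2.** We suppress $q$. Bidder $i$ wins whenever the price is positive, so $p(v)\le v_i$ for all $v$.

We claim that every bidder $j$ with $v_j>v_i$ is a winner. By (1), $j$ wins at some value above $v_j$. The price there is at most $v_i<v_j$, so the claim follows from (L).

Let $\phi(s)$ be the price when $i$ has value $s$ and everyone else has value $1$. Bidder $i$ then pays at least $r\phi(s)$. By Lemma 1(b), $\phi(s)/s\to0$ as $s\to0$.

Fix $v$. For all small $\tau$,
$$\phi(\tau v_i)<\tau v_j<1\qquad\text{for every } j .$$
Start at the profile where $i$ has value $\tau v_i$ and the others have value $1$. Lower the others' values to $\tau v_j$, one bidder at a time. Just before its turn, $j$ has value $1>\tau v_i$ and so is a winner. If the price at that point is at most $\phi(\tau v_i)$, it is below $\tau v_j$, and by (L) it does not rise. By induction, $p(\tau v)\le\phi(\tau v_i)$. Dividing by $\tau$ gives the result. *Q.E.D.*

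**Proof of Lemma 3.** Let $y'$ be the quantity of the new type, so that
$$y'\le y-e\le y. \tag{A2}$$
The new type does not gain by making the old report:
$$wy'-p'y'\ge w(y-e)-py. \tag{A3}$$
The old type does not gain by making the new report:
$$py-p'y'\le v_j(y-y'). \tag{A4}$$
By (A3) and (A4), $w(y-y')-we\le v_j(y-y')$, that is, $y-y'\le we/(w-v_j)$. Using (A2) and (A4),
$$p'y\ge p'y'\ge py-v_j(y-y')\ge py-\frac{v_jwe}{w-v_j}.$$
Dividing by $y$ completes the proof. *Q.E.D.*

**Proof of Lemma 4.** Fix $v$ and let $0<\epsilon<\min_jv_j$. Consider the $2^n$ profiles $u$ with $u_j\in\{\epsilon,v_j\}$ for each $j$. For such a vector, or a subvector of it, let $\sigma$ be $1$ if an even number of coordinates equal $\epsilon$, and $-1$ otherwise. Put
$$D_i(u_{-i})=y_i(v_i,u_{-i})-y_i(\epsilon,u_{-i})\ge0 .$$
Since $\sum_iy_i$ is constant,
$$0=\sum_u\sigma(u)\sum_iy_i(u)=\sum_i\sum_{u_{-i}}\sigma(u_{-i})D_i(u_{-i}). \tag{A5}$$

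We show that each term with $u_{-i}\ne v_{-i}$ tends to zero as $\epsilon\to0$. In such a term, some $j\ne i$ has value $\epsilon$. Hence, for every $s$,
$$t_i(s,u_{-i})\le Ct_j(s,u_{-i})\le Cm\epsilon .$$
Moreover, if a profile $z'$ is obtained from a profile $z$ by raising coordinate $j$, then by Lemma 1(a),
$$t_i(z)\le Ct_j(z)\le Ct_j(z')\le C^2t_i(z').$$
Raising the coordinates one at a time gives $t_i(s,u_{-i})\le C^{2n}t_i(s,v_{-i})$. By Lemma 1(d),
$$0\le D_i(u_{-i})\le\frac{Cm\epsilon}{v_i}+\int_0^{v_i}\frac{\min\{Cm\epsilon,\ C^{2n}t_i(s,v_{-i})\}}{s^2}\,ds .$$
The function $t_i(s,v_{-i})/s^2$ is integrable on $(0,v_i)$, again by Lemma 1(d). The right side therefore tends to zero by dominated convergence.

It now follows from (A5) that $\sum_iD_i(v_{-i})\to0$. Each summand is nonnegative, so $y_i(v)=y_i(0+,v_{-i})$ for every $i$. As $v$ was arbitrary, $y_i$ does not depend on $v_i$, and Lemma 1(c) gives $t_i\equiv0$. *Q.E.D.*
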